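# A SHORT CONVERGENCE PROOF FOR THE MULTIOBJECTIVE PROXIMAL ALGORITHM WITH QUASIDISTANCES IN RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz, Rocha, Oliveira and Gregório proved that the accumulation points of their inexact proximal algorithm with quasidistances are Pareto-Clarke critical, under either a relative or a summable error criterion. We derive this theorem directly from the definition of the Clarke derivative, using one fixed direction in one chart and no subdifferential calculus. The proof needs only locally Lipschitz objectives and a quasidistance bounded above by a multiple of the Riemannian distance. Quasiconvexity is not used. The original theorem also asserts that a repeated iterate is critical. We prove this for relative errors, show that it is false for summable errors, and give a sharp estimate in its place.

**Mathematics Subject Classification.** 90C26, 90C29.

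**Keywords.** Proximal point algorithm, multiobjective minimization, Riemannian manifolds, quasidistances, Pareto-Clarke critical point.

## 1. Introduction

The proximal point method goes back to Martinet [9] and Rockafellar [16]. Bonnel *et al.* [6] adapted it to convex vector optimization. Quasiconvex multiobjective problems were then treated by Apolinário *et al.* [1] in Euclidean spaces and by Papa Quiroz *et al.* [12] in Hadamard manifolds.

To model asymmetric costs of change, Moreno *et al.* [10] regularized with a quasidistance; see [14, 15] for Euclidean multiobjective versions. Papa Quiroz, Rocha, Oliveira and Gregório [13] carried this approach to complete Riemannian manifolds. Their main result, Theorem 1 of [13], gives the Pareto-Clarke criticality of accumulation points for quasiconvex locally Lipschitz objectives.

We know two ways of proving results of this kind. The first is that of [1] (Prop. 3.3.1 of the arXiv version), which is followed in [13] and, in a variant, in [4]. One finds a point lying in the sublevel sets of all the iterates and tests the optimality condition in the directions from the iterates to that point. One then passes to the limit. In [13] this requires sum and chain rules, convergence of the directions in the tangent bundle, a convergent subsequence of weights, and upper semicontinuity of the Clarke derivative.

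The second way, due to Bento *et al.* [2, 3, 5], needs no convexity. It applies a Fritz John multiplier rule and passes to the limit in the multipliers and subgradients. It was developed for iterates that are weak Pareto solutions of a vector subproblem, in Euclidean spaces, Hadamard manifolds and Hilbert spaces.

Our purpose is to prove the theorem of [13] with none of these tools. At a noncritical point, the definition of the Clarke derivative provides a constant vector, in a chart, along which all the objectives decrease at a uniform rate *on a whole neighbourhood*. That vector is a feasible direction at every iterate in the neighbourhood, so it keeps the residual of the proximal step away from zero. But the residuals tend to zero.

The uniform descent inequality is classical: Clarke uses it to find tangent vectors to a sublevel set ([7], Thm. 2.4.7). Arguing by contradiction from a common descent direction, and showing that the steps vanish by monotonicity of the values, are as in [1, 4, 13]. Our contribution is the observation that this inequality replaces the whole limiting procedure, and with it most of the hypotheses. One clause of the original theorem cannot be kept: under summable errors, a repeated iterate need not be critical (Example 1).

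Sections 2–4 contain the definitions and two short lemmas. Section 5 recalls the algorithm, proves the theorem, and adds complements on the nonconvex and convex cases. Section 6 concludes.

## 2. Riemannian geometry tools

Let $M$ be a connected, complete Riemannian manifold of finite dimension $n$, with distance $d$ and exponential map $\exp$; see [8]. We write $\|v\|_x$ for the norm of $v\in T_xM$ when the base point matters. When working in a chart, we identify its domain with an open subset of $\mathbb R^n$ and the tangent spaces with $\mathbb R^n$. Inner products and norms remain the Riemannian ones. In particular, $x\mapsto\|v\|_x$ is continuous for each fixed $v\in\mathbb R^n$.

For $F=(F_1,\dots,F_m):M\to\mathbb R^m$ we consider the problem

$$\min\{F(x):x\in M\},\tag{1}$$

where $\mathbb R^m$ has the Euclidean norm and the componentwise order $\preceq$. A point $\hat x$ is *Pareto efficient* if $F(x)\preceq F(\hat x)$ implies $F(x)=F(\hat x)$. We call $F$ convex (quasiconvex) if each $F_i$ is convex (quasiconvex) along every geodesic.

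The normal cone of $X\subset M$ at $x\in X$ is

$$\mathcal N_X(x)=\{p\in T_xM:\ \langle p,w\rangle\le0\ \text{ whenever }\exp_xw\in X\}.\tag{2}$$

For totally convex $X$ this is the cone used in [13].

**Lemma 1.** *If $c:[0,\tau)\to M$ is a smooth curve contained in $X$, $c(0)=x$ and $p\in\mathcal N_X(x)$, then $\langle p,c'(0)\rangle\le0$.*

*Proof.* The differential of $\exp_x$ at $0$ is the identity. Hence $w(t)=\exp_x^{-1}c(t)$ is defined for small $t$, and $w(t)/t\to c'(0)$ as $t\searrow0$. By (2), $\langle p,w(t)/t\rangle\le0$. □

## 3. Clarke subdifferential

Let $f:M\to\mathbb R$ be locally Lipschitz. Its Clarke derivative is

$$f^\circ(x,v)=\limsup_{u\to x,\ t\searrow0}\frac{f(u+tv)-f(u)}{t},\tag{3}$$

computed in any chart containing $x$. The value does not depend on the chart [11]. For $\varepsilon\ge0$ set, as in [13],

$$\partial^\circ_\varepsilon f(x)=\{g\in T_xM:\ \langle g,v\rangle\le f^\circ(x,v)+\varepsilon\ \text{ for all }v\in T_xM\},\qquad \partial^\circ f=\partial_0^\circ f.$$

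**Remark 1.** We have $\partial^\circ_\varepsilon f(x)=\partial^\circ f(x)$. To see this, replace $v$ by $sv$, divide by $s$ and let $s\to+\infty$.

**Definition 1.** A point $x$ is a *Pareto-Clarke critical point* of a locally Lipschitz $F$ if $\max_iF_i^\circ(x,v)\ge0$ for every $v\in T_xM$.

## 4. Quasidistances on Riemannian manifolds

**Definition 2.** A *quasidistance* is a map $q:M\times M\to\mathbb R_+$ such that $q(x,w)\le q(x,y)+q(y,w)$ for all $x,y,w$, and $q(x,y)=q(y,x)=0$ exactly when $x=y$.

Two comparisons with $d$ are imposed in [13]. For constants $\alpha,\beta>0$ and all $x,y\in M$,

$$q(x,y)\le\beta\,d(x,y),\tag{4}$$

$$\alpha\,d(x,y)\le q(x,y).\tag{5}$$

The next lemma is a quantitative form of the Lipschitz properties observed in [10].

**Lemma 2.** *Assume (4), fix $x\in M$ and let $f=q^2(\cdot,x)$. Then $f$ is locally Lipschitz, and $\|\zeta\|\le2\beta q(y,x)$ for all $y\in M$ and $\zeta\in\partial^\circ f(y)$.*

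*Proof.* By the triangle inequality and (4), $q(\cdot,x)$ is $\beta$-Lipschitz. Therefore

$$|f(u')-f(u)|\le\beta\,\big(q(u',x)+q(u,x)\big)\,d(u,u'),$$

and $f$ is locally Lipschitz. In a chart at $y$, take $u'=u+tv$. Since $d(u,u+tv)\le\int_0^t\|v\|_{u+sv}\,ds$, formula (3) gives $f^\circ(y,v)\le2\beta q(y,x)\|v\|_y$. Now take $v=\zeta$. □

## 5. The Algorithm

The hypotheses of [13] are the following.

- **(A1)** $q$ is a quasidistance satisfying (4) and (5).
- **(A2)** $F$ is quasiconvex.
- **(A3)** $F$ is locally Lipschitz.
- **(A4)** Each $F_i$ is nonnegative.
- **(A5)** The set $\{x:F(x)\preceq F(x^0)\}$ is bounded, where $x^0$ is the starting point.

Theorem 1 uses only (A3) and (4). The remaining hypotheses serve to guarantee that the iterates exist and have an accumulation point.

### Proximal point algorithm with quasidistance [13]

1. Fix $x^0\in M$ and constants $\bar c,c_1,c_2>0$. Fix weights $z^k\in\mathbb R^m_+$ with $\|z^k\|=1$, parameters $\lambda_k\in(c_1,c_2)$, and tolerances $\varepsilon_k\ge0$ tending to $0$. Set $k=0$.
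2. Stop if $x^k$ is Pareto-Clarke critical.
3. Put $h_k=\langle F(\cdot),z^k\rangle$ and $\Omega_k=\{x:F(x)\preceq F(x^k)\}$. Select $x^{k+1}\in\Omega_k$ and $e^{k+1}\in T_{x^{k+1}}M$ with
$$e^{k+1}\in\partial^\circ_{\varepsilon_k}h_k(x^{k+1})+\lambda_k\,\partial^\circ\big(q^2(\cdot,x^k)\big)(x^{k+1})+\mathcal N_{\Omega_k}(x^{k+1}),\tag{6}$$
$$q^2(x^{k+1},x^k)\le\bar c\,\|F(x^{k+1})-F(x^k)\|.\tag{7}$$
4. Stop if $x^{k+1}=x^k$. If not, increase $k$ by one and return to step 2.

The errors are called *relative* if

$$\|e^{k+1}\|\le\eta_{k+1}\,q(x^{k+1},x^k),\qquad\{\eta_k\}\text{ bounded},\tag{8}$$

and *summable* if

$$\|e^{k+1}\|\le a_{k+1},\qquad\textstyle\sum_ka_k<+\infty.\tag{9}$$

Write (6) as $e^{k+1}=g^k+\lambda_k\zeta^k+p^k$, with the terms in the same order. By Lemma 2,

$$\|g^k+p^k\|\le r_k:=\|e^{k+1}\|+2\beta c_2\,q(x^{k+1},x^k).\tag{10}$$

**Theorem 1.** *Let $F$ be locally Lipschitz and let $q$ be a quasidistance satisfying (4).*

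*(a) If the algorithm generates an infinite sequence $\{x^k\}$ and (8) or (9) holds, then every accumulation point of $\{x^k\}$ is Pareto-Clarke critical.*

*(b) Every step of the algorithm satisfies*

$$\max_iF_i^\circ(x^{k+1},v)\ge-r_k\|v\|\qquad\text{for all }v\in T_{x^{k+1}}M.\tag{11}$$

*In particular, if $x^{k+1}=x^k$, and either (8) holds or $e^{k+1}=0$, then $x^k$ is Pareto-Clarke critical.*

*Proof.* Let $\hat x\in M$, $v\in T_{\hat x}M$ and $\delta>0$ satisfy $\max_iF_i^\circ(\hat x,v)<-\delta$, and fix a chart at $\hat x$. By (3), there are an open neighbourhood $U$ of $\hat x$ and $\tau>0$ such that

$$F_i(u+tv)\le F_i(u)-\delta t\qquad(u\in U,\ 0\le t<\tau,\ 1\le i\le m).\tag{12}$$

Suppose that $x^{k+1}\in U$. Multiply (12) by $z_i^k$ and add. Since $\sum_iz_i^k\ge\|z^k\|=1$, we get $h_k(u+tv)\le h_k(u)-\delta t$ on $U$. By Remark 1 and (3),

$$\langle g^k,v\rangle\le h_k^\circ(x^{k+1},v)\le-\delta.$$

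Also by (12), the curve $t\mapsto x^{k+1}+tv$ stays in $\Omega_k$, so $\langle p^k,v\rangle\le0$ by Lemma 1. Adding these two inequalities and using (10),

$$\delta\le r_k\,\|v\|_{x^{k+1}}\qquad\text{whenever }x^{k+1}\in U.\tag{13}$$

(a) Let $\hat x$ be an accumulation point. Each sequence $\{F_i(x^k)\}$ is nonincreasing and accumulates at $F_i(\hat x)$, so it converges. Then (7) gives $q(x^{k+1},x^k)\to0$, and (8) or (9) gives $r_k\to0$. If $\hat x$ were not critical, we could choose $v$ and $\delta$ as above. Along indices with $x^{k+1}\to\hat x$, (13) would give $\delta\le0$, a contradiction.

(b) If (11) failed for some $v$, we could take $\hat x=x^{k+1}$ and $\delta$ with $r_k\|v\|<\delta<-\max_iF_i^\circ(\hat x,v)$. This contradicts (13). In the particular case stated, $r_k=0$. □

Theorem 1 contains every assertion of Theorem 1 of [13] except that a repeated iterate is critical under (9) alone. That assertion is false.

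**Example 1.** Take $M=\mathbb R$, $m=1$, $F(x)=x^2$, $q(x,y)=|x-y|$ and $x^0=1$. Then (A1)–(A5) hold. The choice $x^1=1$, $e^1=2$ satisfies (6), with $g^0=2$ and $\zeta^0=p^0=0$. It also satisfies (7), and (9) with $a_k=2^{2-k}$. So the algorithm stops at step 4, although $F^\circ(1,-1)=-2<0$. Here $r_0=2$, and (11) is an equality for $v=-1$. Thus (11) is sharp.

The rest of this section is not needed for Theorem 1.

### The nonconvex case

Removing (A2) is proposed as future work in Section 8 of [13]. Theorem 1 does this for the convergence statement. To guarantee also that the steps exist, we use Clarke's normal cone.

In a chart, $v$ is *Clarke tangent* to $X$ at $y$ if, for all $u_j\to y$ in $X$ and $t_j\searrow0$, there are $v_j\to v$ with $u_j+t_jv_j\in X$ for large $j$ ([7], Thm. 2.4.5). Let $\mathcal N_X^\circ(y)$ be the set of $p\in T_yM$ with $\langle p,v\rangle\le0$ for all such $v$.

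**Corollary 1.** *Theorem 1 remains true with $\mathcal N^\circ_{\Omega_k}$ in place of $\mathcal N_{\Omega_k}$ in (6). For this variant, if (A1), (A3) and (A4) hold and $\bar c\ge1/c_1$, then step 3 always has a solution with $e^{k+1}=0$.*

*Proof.* By (12), $u+tv\in\Omega_k$ for all $u\in U\cap\Omega_k$ and $0\le t<\tau$. So $v$ is Clarke tangent to $\Omega_k$ at $x^{k+1}\in U$, and $\langle p^k,v\rangle\le0$. Nothing else about the cone was used.

The continuous function $h_k+\lambda_kq^2(\cdot,x^k)$ is at least $c_1\alpha^2d^2(\cdot,x^k)$. Closed bounded subsets of $M$ are compact, so this function has a minimizer $x^{k+1}$ on the nonempty closed set $\Omega_k$. Comparison with $x^k$ gives

$$c_1q^2(x^{k+1},x^k)\le h_k(x^k)-h_k(x^{k+1})\le\|F(x^k)-F(x^{k+1})\|,$$

which implies (7). Finally, if a sum $f_1+f_2$ of locally Lipschitz functions has a local minimum on $X\subset\mathbb R^n$ at $y$, then $0\in\partial^\circ f_1(y)+\partial^\circ f_2(y)+\mathcal N^\circ_X(y)$ ([7], Prop. 2.3.3 and the corollary to Prop. 2.4.3). Applied in a chart at $x^{k+1}$, this gives the inclusion with $e^{k+1}=0$. □

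### Convex proximal point algorithm with quasidistance

For convex $F$, the algorithm is modified in [13] in two ways. The weights $z^k$ have positive components and converge to a vector $\bar z$ with positive components. In (6), $\partial^\circ_{\varepsilon_k}h_k$ is replaced by

$$\partial_{\varepsilon_k}h_k(x)=\{g\in T_xM:\ h_k(\exp_xw)\ge h_k(x)+\langle g,w\rangle-\varepsilon_k\ \text{ for all }w\in T_xM\}.$$

We keep the cone (2). We also keep the Clarke subdifferential of $q^2(\cdot,x^k)$, which contains the convex one. For completeness we include the convergence result. Its argument is that of Theorem 2 of [13], written with (10).

**Theorem 2.** *Let $F$ be convex, let the quasidistance $q$ satisfy (4), and assume (8) or (9). Every accumulation point of an infinite sequence generated by the convex algorithm is Pareto efficient for (1). If $x^{k+1}=x^k$, $e^{k+1}=0$ and $\varepsilon_k=0$, then $x^k$ is Pareto efficient.*

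*Proof.* Let $\hat x$ be an accumulation point. Real-valued convex functions on $M$ are continuous ([17], Chap. 3). So, as in Theorem 1(a), $F(x^k)$ decreases to $F(\hat x)$ and $r_k\to0$.

Let $F(\bar x)\preceq F(\hat x)$, so that $\bar x\in\Omega_k$. By completeness, $\bar x=\exp_{x^{k+1}}w^k$ with $\|w^k\|=d(x^{k+1},\bar x)$. By (2) and (10),

$$h_k(\bar x)-h_k(x^{k+1})\ge\langle g^k+p^k,w^k\rangle-\varepsilon_k\ge-r_k\,d(x^{k+1},\bar x)-\varepsilon_k.\tag{14}$$

Along indices with $x^{k+1}\to\hat x$, this yields $\langle F(\bar x)-F(\hat x),\bar z\rangle\ge0$. Hence $F(\bar x)=F(\hat x)$.

For the last assertion, take $\hat x=x^k$. Then (14) holds with $r_k=\varepsilon_k=0$, and we conclude in the same way with $z^k$ in place of $\bar z$. □

**Remark 2.** The conditions $e^{k+1}=0$ and $\varepsilon_k=0$ do not appear in [13], but neither can be dropped. With the data of Example 1, the convex algorithm accepts $x^1=x^0=1$ both for $(e^1,\varepsilon_0)=(2,0)$ and for $(e^1,\varepsilon_0)=(0,1)$.

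## 6. Conclusions

- For locally Lipschitz objectives, a quasidistance satisfying (4), and errors satisfying (8) or (9), criticality of the accumulation points follows from the single inequality (12). Quasiconvexity, nonnegativity, bounded sublevel sets and the lower bound (5) play no part in the proof.
- With summable errors, the test $x^{k+1}=x^k$ does not certify criticality. The residual $r_k$ bounds the defect of criticality at every step, by (11), and can be used as a stopping test instead.
- As in [13], the results concern accumulation points. We do not claim convergence of the whole sequence.
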